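# Bandits with Abstention and Overlapping Specialists

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits in which the learner may abstain and competes with $M$ specialists drawn from a basis of $N$ sets. The CBA algorithm of Pasteris et al. (2024) does this efficiently when the sets are disjoint. We remove the disjointness condition for every basis of bounded VC dimension. With $K$ actions, $T$ trials and fixed dual VC dimension $d$, our algorithm takes time $O(KN^{d+1})$ per trial. Its regret is $O(M^{7d+1}\sqrt{KT\ln(KN)})$ against any $M$ specialists, however they overlap, when their disagreements are settled at random. The proof combines a bandit algorithm for signed combinations of experts with a polynomial bound on the coefficients needed to interpolate on a VC class. For arbitrary deterministic rules, such as priority orders, we obtain the rate $T^{1/2+\delta}$ in polynomial time. Under a standard hypothesis on random formulas, the exponent of $M$ must grow linearly in $d$, and bounded VC dimension exactly characterizes the hereditary classes of bases on which overlap is tractable.

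## 1 Introduction

A specialist recommends an action on a set of contexts and is silent elsewhere. Pasteris et al. (2024) showed that abstention makes specialists much more useful. Their comparator covers the foreground with $M$ sets from a given basis and abstains on the background, which need not be covered at all. Their algorithm, CBA, has regret $\tilde O(\sqrt{MKT})$ and runs in time linear in the size of the basis.

The sets, however, must be disjoint. CBA admits overlapping sets only after scaling them so that no context receives total weight above one. Scaling can lose almost all of the reward: if $M$ equally profitable balls share a single context that appears in the sequence, the scaled comparator earns about a $1/M$ fraction of the reward of their union. Yet a union of overlapping balls is the natural description of a cluster that is not itself a ball.

In this paper we determine when an efficient learner can collect the full reward of overlapping specialists. There are two obstacles.

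- Inclusion–exclusion corrects for overlap, but it has exponentially many terms. We show that on a basis of bounded VC dimension it can be replaced by a formula of constant degree and polynomial total weight.
- The formula has negative coefficients, which break the variance bound behind CBA. We present an algorithm, SBA (Signed Bandits with Abstention), that keeps the $\sqrt T$ rate provided the positive and negative terms never cancel completely.

Abstention connects the two results. Since the background needs no representation, every term can be placed inside a set on which the comparator really plays the corresponding action. This rules out complete cancellation.

Our results are theoretical, and the constants in the general bound are large.

### 1.1 Additional related work

Exp4 (Auer et al., 2002) handles overlap by enumerating about $(KN)^M$ policies. The efficient guarantees for specialists and confidence-rated experts (Freund et al., 1997; Blum and Mansour, 2007) weight each trial by the comparator's total confidence. Competing with the best priority order (Kleinberg et al., 2010) is as hard in general as agnostically learning disjunctions (Kanade and Steinke, 2014). For that problem, polynomial regression (Kalai et al., 2008) has an exponent that grows with $M$. Ben-David et al. (1997) learn functions of many concepts from a VC class, but in the exact learning model.

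Foster and Krishnamurthy (2018) give margin bounds for signed linear classes under bandit feedback. Their norm-based rate is $T^{2/3}$, and their $\sqrt T$ rate is polynomial in the number of features. Banihashem and Hajiaghayi (2026) obtain $\sqrt T$ regret from an optimization oracle when the contexts are i.i.d. Our contexts are adversarial, and the oracle for our problem would solve NP-hard covering problems.

Arrangements of semialgebraic sets can be cut into simple disjoint cells (Chazelle et al., 1991), to which CBA could be applied. Proposition 5.4 shows that this approach cannot extend to all VC classes.

Functions on a VC class are known to be low-degree polynomials (Gurvits, 1997; Smolensky, 1997), but the usual argument gives exponentially large coefficients. Goaoc et al. (2015) give inclusion–exclusion formulas whose size is quasi-polynomial in our setting. To our knowledge, our polynomial bound is new.

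## 2 Problem formulation and notation

The action set is $[K]\cup\{\square\}$, where $\square$ denotes abstention. Nature fixes rewards $r_1,\dots,r_T\in[-1,1]^K$ in advance, and $r_{t,\square}:=0$. On trial $t$ the learner receives side information, also fixed in advance. It then selects $a_t$ and sees only $r_{t,a_t}$.

A *stochastic action* is an element of
$$\mathcal A:=\{s\in[0,1]^K : \|s\|_1\le1\},$$
where the missing mass is the probability of abstaining. The regret against a policy $\pi\in\mathcal A^T$ is
$$\operatorname{Reg}(\pi):=\sum_{t\in[T]}r_t\cdot\pi_t-\sum_{t\in[T]}\mathbb E[r_{t,a_t}].$$

**Expert advice.** Here the side information is a vector $e^i_t\in\mathcal A$ from each expert $i\in[E]$. For $u\in\mathbb R^E$ let $\pi_t(u):=\sum_iu_ie^i_t$, and let $|u|$ be the vector of absolute values. We call $u$ *$\kappa$-valid* if, on every trial,
$$\pi_t(u)\in\mathcal A\qquad\text{and}\qquad\pi_t(|u|)\le\kappa\,\pi_t(u)\ \text{ coordinatewise.}$$
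Every comparator of CBA is $1$-valid.

**Contexts.** Here the side information is a context $x_t$ from a finite set $\mathcal X$. The learner knows a *basis* $\mathcal B$ of $N\ge2$ subsets of $\mathcal X$. Write $[\![\cdot]\!]$ for the indicator of a predicate. The *pattern* of $x$ on $B_1,\dots,B_m$ is $([\![x\in B_j]\!])_{j\in[m]}$.

The *dimension* of $\mathcal B$ is its dual VC dimension: the largest $d$ for which some $d$ basis elements have all $2^d$ patterns. We assume $d\ge1$. By the Sauer–Shelah lemma, any $m$ elements have at most $(m+1)^d$ patterns. The dimension is bounded if and only if the usual VC dimension is (Assouad, 1983). Examples include balls in a fixed Euclidean space, balls in graphs excluding a fixed minor (Bousquet and Thomassé, 2015), and families with bounded pairwise intersections.

Take specialists $(B_j,b_j)\in\mathcal B\times[K]$ for $j\in[M]$. Let $n_a(x)$ count the indices $j$ with $x\in B_j$ and $b_j=a$, and let $n(x):=\sum_an_a(x)$. Their *averaging policy* is
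$$\pi_{t,a}:=\frac{n_a(x_t)}{\max\{1,n(x_t)\}}.$$
It follows a uniformly random awake specialist and abstains only when none is awake. In particular, if all the actions agree, it plays that action on the whole union.

A *pattern policy* maps the pattern of $x_t$ on $M$ basis elements to $[K]\cup\{\square\}$ by an arbitrary rule. For both kinds of policy we call $M$ the *size*.

The notation $\tilde O$ hides constants and powers of $\ln(KMNT)$, which may depend on $d$ and on the parameter $L$ of Section 5.1. Proofs not given in the text are in the appendices.

## 3 Main result

**Theorem 3.1.** *Given a basis of dimension $d$ and $M\in\mathbb N$, SBA can be implemented so that every averaging policy $\pi$ of size at most $M$ satisfies*
$$\operatorname{Reg}(\pi)\in O\!\left(M^{7d+1}\sqrt{KT\ln(KN)}\right).$$
*The per-trial time is $O(KN^{d+1})$. The hidden constants depend only on $d$.*

No condition is placed on the overlaps, the actions, the contexts or the rewards. Unlike that of Exp4, the running time does not depend on $M$. Unlike that of a separate bandit for each context, the regret has no polynomial dependence on $|\mathcal X|$.

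The theorem follows from two results. The first extends the guarantee of CBA to signed weights.

**Theorem 3.2.** *SBA takes parameters $\kappa\ge1$ and $0<\eta\le1/(40\kappa K)$. For every $\kappa$-valid $u$,*
$$\operatorname{Reg}(\pi(u))\le\frac{2(\|u\|_1+1)\ln(2E+2)}{\eta}+80\kappa\eta KT.$$
*The per-trial time is $O(KE)$.*

If $\|u\|_1\le U$, the choice $\eta=\sqrt{(U+1)\ln(2E+2)/(40\kappa KT)}$ gives
$$\operatorname{Reg}(\pi(u))\le26\sqrt{\kappa(U+1)KT\ln(2E+2)}.\tag{1}$$
When this $\eta$ is too large to be admissible, the right side exceeds $2T$, so (1) holds for any learner.

The second result is combinatorial. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Theorem 3.3.** *Let $\mathcal C\subseteq\{0,1\}^m$ have VC dimension at most $d$. Every $f:\mathcal C\to[-1,1]$ agrees on $\mathcal C$ with a multilinear polynomial of degree at most $d$ and weight at most $C_d\,m^{7d}$, where $C_d=\exp(\operatorname{poly}(d))$.*

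## 4 The SBA algorithm

**Algorithm 1: SBA$(\kappa,\eta)$**

Set $\gamma\leftarrow40\kappa\eta$. Initialize $w^0$ and all $w_i^+,w_i^-$, $i\in[E]$, to $1$. For $t=1,\dots,T$:

1. Set $q_t\leftarrow\sum_i(w_i^+-w_i^-)\,e_t^i/w^0$.
2. For all $a\in[K]$ set $p_{t,a}\leftarrow\max\{q_{t,a},\gamma/3\}$.
3. If $\|p_t\|_1\le1$, set $s_t\leftarrow p_t$ and $\lambda_t\leftarrow0$. Otherwise set $\lambda_t\leftarrow2$ and $s_{t,a}\leftarrow\min\{p_{t,a},\theta\}$, with $\theta$ chosen so that $\|s_t\|_1=1$.
4. Draw $a_t\sim s_t$ and receive $r_{t,a_t}$.
5. For all $a\in[K]$ set
$$\hat z_{t,a}\leftarrow\frac{[\![a=a_t]\!]\,r_{t,a_t}+\gamma}{s_{t,a}}-\lambda_t.$$
6. Set $w_i^\pm\leftarrow w_i^\pm(1\pm\eta\,e_t^i\cdot\hat z_t)$ for all $i$, and $w^0\leftarrow w^0(1-\eta\,s_t\cdot\hat z_t)$.

The threshold $\theta$ can be found in $O(K)$ time by repeated median selection.

In CBA, a large weight on an action forces a large probability of playing it, and this controls the variance. With signed weights the implication fails. We therefore use the Prod update (Cesa-Bianchi et al., 2007), whose variance term depends on the comparator's weights. That term is of order
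$$\eta\sum_a\frac{\pi_{t,a}(|u|)}{s_{t,a}}.$$
The bonus $\gamma/s_{t,a}$, as in Exp3.P (Auer et al., 2002), credits the comparator with $\gamma\sum_a\pi_{t,a}(u)/s_{t,a}$. For a $\kappa$-valid comparator the credit covers the variance.

The paired weights are those of Kivinen and Warmuth (1997). The price $\lambda_t$ replaces the projection step of CBA.

## 5 Adversarial contextual bandits with overlap

*Proof of Theorem 3.1.* Create an expert for each action and each $(d+1)$-tuple of basis elements, allowing repetitions. It recommends its action on the intersection of the tuple and abstains elsewhere. Then $E=KN^{d+1}$. Each expert involves only one action, so a trial takes $O(E)$ time.

The patterns on $B_1,\dots,B_M$ form a class of VC dimension at most $d$. By Theorem 3.3,
$$\frac1{\max\{1,n(x)\}}=\sum_{I\subseteq[M],\,|I|\le d}c_I\Big[\!\!\Big[x\in\bigcap_{i\in I}B_i\Big]\!\!\Big],\qquad\sum_I|c_I|\le W:=C_dM^{7d}.$$
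Hence
$$\pi_{t,a}=\sum_{j:\,b_j=a}\ \sum_Ic_I\Big[\!\!\Big[x_t\in B_j\cap\bigcap_{i\in I}B_i\Big]\!\!\Big].$$
This expresses $\pi$ as $\pi(u)$ with $\|u\|_1\le MW$. Moreover,
$$\pi_{t,a}(|u|)\le W\,n_a(x_t)\le MW\,\pi_{t,a}.$$
Apply (1) with $U=\kappa=MW$. ∎

### 5.1 Arbitrary rules

Under a priority order, an awake specialist may be overruled with certainty. The terms in the preceding proof would then cancel completely. We handle this by constructing additional experts online from the observed contexts.

**Theorem 5.1.** *Fix $d,L\in\mathbb N$. Given a basis of dimension $d$ and $M\in\mathbb N$, there is an algorithm such that every pattern policy $\pi$ of size at most $M$ satisfies*
$$\operatorname{Reg}(\pi)\in\tilde O\!\left(M^{L+2d}\,T^{(d+1)/L}\sqrt{KT}\right).$$
*Its per-trial time is $N^{O(L+d)}(KT)^{O(1)}$.*

Taking $L>(d+1)/\delta$ gives the rate $T^{1/2+\delta}$. The theorem covers priority orders, majority votes, and decision trees that query membership in basis elements. We do not know whether $\delta=0$ is attainable for these policies in polynomial time.

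### 5.2 Lower bounds

We use the following strong form of the hypothesis of Feige (2002). The threshold $n^{k/2}$ is that of the best known algorithms (Allen et al., 2015) and of sum-of-squares lower bounds (Kothari et al., 2017).

**Hypothesis R.** Fix $k\ge3$ and $1<c<k/2$, and consider $k$-CNF formulas with $n$ variables and $\lceil n^c\rceil$ clauses. No randomized polynomial-time algorithm both accepts every satisfiable formula with probability at least $2/3$ and rejects a uniformly random formula with probability at least $2/3$.

**Proposition 5.2.** *Assume Hypothesis R. Let $d\ge3$, $\alpha>0$ and $\beta<\alpha d/2$. No polynomial-time algorithm has regret $\tilde O(M^\beta T^{1-\alpha})$ against averaging policies on all bases of dimension at most $d$, even for $K=1$.*

Under this hypothesis, the best exponent of $M$ in Theorem 3.1 lies between $d/4$ and $7d+1$. We also obtain a dichotomy.

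**Corollary 5.3.** *Assume Hypothesis R. Consider a class of bases that is closed under deleting contexts and basis elements.*

- *If its dimension is bounded, polynomial-time algorithms attain regret $\operatorname{poly}(M,K,\ln N)\sqrt T$ against averaging policies. For every $\delta>0$ they attain $\operatorname{poly}(M,K,\ln N)\,T^{1/2+\delta}$ against pattern policies.*
- *Otherwise, no polynomial-time algorithm attains $\operatorname{poly}(M,K,\ln N)\,T^{1-\alpha}$ against either kind of policy, for any $\alpha>0$.*

*Proof.* The first case follows from Theorems 3.1 and 5.1. In the second, the class contains, for every $N$, a basis of $N$ sets with all $2^N$ patterns. Deleting contexts produces every basis used in the proof of Proposition 5.2, for every $d$. For $K=1$, averaging policies are also pattern policies. ∎

The next result is unconditional. It shows that the analysis of CBA cannot yield Theorem 3.1 through a better fixed choice of experts.

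**Proposition 5.4.** *Fix $c\in\mathbb N$ and a sufficiently large prime $n$. Let $\mathcal B$ consist of the plane $\mathbb F_n^2$ and its lines, so that $d=2$, and let $K=2$. For any $n^c$ experts that are functions of the context, some averaging policy of size $20c+11$ has no representation with $u\ge0$ and $\|u\|_1<\sqrt n/3$.*

### 5.3 Efficient learning with balls

For shortest-path balls in minor-free graphs, clusters formed from overlapping balls can be learned with the optimal dependence on $M$. Let $\Delta\ge1$ be an integer such that every minor of the graph has a vertex of degree at most $\Delta$. We may take $\Delta=5$ for planar graphs, and $\Delta\in O(h\sqrt{\ln h})$ when the complete graph on $h$ vertices is excluded as a minor (Thomason, 1984).

**Theorem 5.5.** *Let $\mathcal B$ be the balls of such a connected graph with positive edge lengths, and let $M\in\mathbb N$. SBA can be implemented in per-trial time $O(KN^{\Delta+1})$ with regret*
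$$O\!\left(\sqrt{\Delta MKT\ln(KN)}\right)$$
*against every averaging policy of size at most $M$ in which balls with different actions are disjoint. Balls with the same action may overlap arbitrarily.*

For fixed $\Delta$, this matches the $\Omega(\sqrt{MKT})$ lower bound of Pasteris et al. (2024) for disjoint balls, up to the logarithm.

## A SBA analysis

Define $v_t(e):=\sum_ae_a/s_{t,a}$. We prove a pathwise statement, which Appendix C also uses.

**Lemma A.1.** *There is a random variable $Z\ge0$ with $\mathbb E[Z]\le2\ln(2E+2)$ that has the following property. On every run, every $u$ with $\pi_t(u)\in\mathcal A$ for all $t$ and*
$$\sum_tv_t(\pi_t(|u|))\le\kappa\sum_tv_t(\pi_t(u))\tag{2}$$
*satisfies*
$$\sum_t(\pi_t(u)-s_t)\cdot r_t\le\frac{(\|u\|_1+1)Z}{\eta}+80\kappa\eta KT.$$

*Proof.* Let $\mathbb E_t$ be the expectation given everything before the draw of $a_t$. Put
$$z_{t,a}:=\mathbb E_t[\hat z_{t,a}]=r_{t,a}+\gamma/s_{t,a}-\lambda_t.$$
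Whenever $\theta$ is used we have $\theta\ge1/K\ge\gamma$. So $s_{t,a}\ge\gamma/3$ always, and $\gamma/s_{t,a}-\lambda_t\in[-2,3]$. For any $e\in\mathcal A$ it follows that
$$\eta\,|e\cdot\hat z_t|\le\eta\Big(\frac3\gamma+3\Big)\le\frac12,\qquad\mathbb E_t[(e\cdot\hat z_t)^2]\le2v_t(e)+18\|e\|_1^2\le20v_t(e).\tag{3}$$
In particular, all weights stay positive.

Let $\Phi_t$ be the sum of the $2E+1$ weights at the start of trial $t$. Then
$$\mathbb E_t[\Phi_{t+1}]-\Phi_t=\eta\,w^0\sum_a(q_{t,a}-s_{t,a})\,z_{t,a}.\tag{4}$$
Every summand is nonpositive:

- If $q_{t,a}<s_{t,a}$, then $s_{t,a}=\gamma/3$, so $z_{t,a}\ge-1+3-2=0$.
- If $q_{t,a}>s_{t,a}$, then $s_{t,a}=\theta\ge\gamma$ and $\lambda_t=2$, so $z_{t,a}\le1+1-2=0$.

Hence $\mathbb E[\Phi_{T+1}]\le2E+1$.

Fix one of the weights and write its final value as $w=\prod_t(1+\xi_t)$. Let
$$G_w:=\sum_t\big(\mathbb E_t[\xi_t]-2\,\mathbb E_t[\xi_t^2]\big).$$
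For $|\xi|\le1/2$ we have $1/(1+\xi)\le1-\xi+2\xi^2$, and so
$$\mathbb E_t\Big[\frac1{1+\xi_t}\Big]\le\exp\big(-\mathbb E_t[\xi_t]+2\,\mathbb E_t[\xi_t^2]\big).$$
Thus $Y_w:=e^{G_w}/w$ is the final value of a supermartingale that starts at $1$. Set
$$Z:=\ln(1+\Phi_{T+1})+\ln\Big(1+\sum_wY_w\Big).$$
Jensen's inequality gives $\mathbb E[Z]\le2\ln(2E+2)$. Also $G_w=\ln w+\ln Y_w\le Z$ for every weight. By (3) and $v_t(s_t)=K$, this implies
$$\pm\sum_te_t^i\cdot z_t\le\frac Z\eta+40\eta\sum_tv_t(e_t^i),\qquad-\sum_ts_t\cdot z_t\le\frac Z\eta+40\eta KT.$$

Take the first inequality with the sign of $u_i$, multiply by $|u_i|$, sum over $i$, and add the second. Writing $\pi_t=\pi_t(u)$ and using (2), we get
$$\sum_t(\pi_t-s_t)\cdot z_t\le\frac{(\|u\|_1+1)Z}\eta+\gamma\sum_tv_t(\pi_t)+40\eta KT.$$
On the other hand,
$$(\pi_t-s_t)\cdot z_t=(\pi_t-s_t)\cdot r_t+\gamma v_t(\pi_t)-\gamma K+\lambda_t\big(\|s_t\|_1-\|\pi_t\|_1\big).$$
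The last term is nonnegative, because $\lambda_t>0$ implies $\|s_t\|_1=1$. The terms $\gamma v_t(\pi_t)$ cancel, and $\gamma+40\eta\le80\kappa\eta$. ∎

Every $\kappa$-valid $u$ satisfies (2), and $\mathbb E_t[r_{t,a_t}]=s_t\cdot r_t$. Taking expectations proves Theorem 3.2.

## B Interpolation proof

We write $f$ as a sum of polynomially many functions of at most $\sqrt m$ coordinates, and then recurse. Lemma B.2 is the entropy argument used in correlation rounding (Raghavendra and Tan, 2012). Passing repeatedly to small sets of exceptions is inspired by Moran et al. (2015).

We begin with the classical bound, which serves as the base case.

**Lemma B.1.** *In the setting of Theorem 3.3, degree $d$ and weight $3^m2^{(d+1)m}$ suffice.*

*Proof.* Extend $f$ by zero to $\{0,1\}^m$. Its multilinear expansion has weight at most $3^m$.

On any $d+1$ coordinates some pattern is absent from $\mathcal C$, so the indicator of that pattern vanishes on $\mathcal C$. Expanding the indicator expresses the product of those coordinates as a signed sum of fewer than $2^{d+1}$ proper submonomials. We can therefore lower the degree of every monomial of degree above $d$ while multiplying the weight by at most $2^{d+1}$. At most $m$ rounds are needed. ∎

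**Lemma B.2.** *Let $R\subseteq\{0,1\}^m$ be nonempty and let $\epsilon>0$. There are a set $P\subseteq[m]$ with $|P|\le\epsilon^{-1}\log_2|R|$ and a map $\rho:R\to\{0,1\}^m$, depending only on the coordinates in $P$, such that for every $j$,*
$$|\{y\in R:\rho(y)_j\ne y_j\}|\le\epsilon|R|/2.$$

*Proof.* Let $Y$ be uniform on $R$, and measure entropy in bits. Starting from $P=\emptyset$, add a coordinate $j$ whenever $H(Y_j\mid Y_P)>\epsilon$. Each addition increases $H(Y_P)$ by more than $\epsilon$. Since $H(Y_P)\le\log_2|R|$, this bounds $|P|$.

Let $\rho(y)_j$ be the more likely value of $Y_j$ given $Y_P=y_P$. A bit with mean $p$ has entropy at least $2\min\{p,1-p\}$. So the error probability is at most $H(Y_j\mid Y_P)/2\le\epsilon/2$. ∎

**Lemma B.3.** *There is an $m_0\ge64$, polynomial in $d$, with the following property. If $m\ge m_0$, then $f=\sum_\nu h_\nu$ on $\mathcal C$, where each $h_\nu$ depends on at most $\sqrt m$ coordinates and $\sum_\nu\|h_\nu\|_\infty\le(2m)^{3d}$.*

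*Proof.* Set $\epsilon:=m^{-1/3}$. We build a tree whose nodes are triples $(R,J,g)$ such that:

- $R\subseteq\mathcal C$, and whether a member of $\mathcal C$ lies in $R$ depends only on its coordinates in $J$;
- $g:\{0,1\}^m\to\mathbb R$ vanishes outside $R$.

The root is $(\mathcal C,\emptyset,f)$. At a node with $R\ne\emptyset$, take $P$ and $\rho$ from Lemma B.2. The node contributes the term $h$ given by $h(y):=g(\rho(y))$ for $y\in R$, and $h(y):=0$ otherwise. On $\mathcal C$ this term depends only on the coordinates in $J\cup P$.

For each $j\in[m]$ the node has a child $(R_j,\,J\cup P\cup\{j\},\,g_j)$, where
$$R_j:=\{y\in R:y_j\ne\rho(y)_j\}.$$
We set $g_j(y):=g(y)-g(\rho(y))$ if $y\in R$ and $j$ is the first coordinate at which $y$ and $\rho(y)$ differ. Otherwise $g_j(y):=0$.

The children have the two required properties. Moreover,
$$g=h+\sum_jg_j,$$
because each $y\in R$ either equals $\rho(y)$ or has exactly one first point of disagreement with it.

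At depth $\ell$ there are at most $m^\ell$ nodes. Each has $\|g\|_\infty\le2^\ell$ and $|R|\le(\epsilon/2)^\ell(m+1)^d$. At depth $3d$ the latter bound is $((m+1)/(8m))^d<1$, so $R$ is empty and $g=0$.

Thus $f$ is the sum of the terms at depths below $3d$. Their supremum norms total at most $\sum_{\ell<3d}(2m)^\ell\le(2m)^{3d}$. Each depends on at most
$$3d\big(1+d\,m^{1/3}\log_2(m+1)\big)$$
coordinates. This is at most $\sqrt m$ once $m$ exceeds a polynomial in $d$. ∎

*Proof of Theorem 3.3.* Let $C_d:=3^{m_0}2^{(d+1)m_0}$ and use induction on $m$. Lemma B.1 covers $m\le m_0$.

For larger $m$, apply Lemma B.3. Each $h_\nu$ is a function on a projection of $\mathcal C$ to at most $\sqrt m$ coordinates, and that projection also has VC dimension at most $d$. Summing the polynomials given by the inductive hypothesis yields degree at most $d$ and weight at most
$$(2m)^{3d}\,C_d\,m^{7d/2}=C_d\,m^{7d}\,(8/\sqrt m)^d\le C_d\,m^{7d}.\qquad∎$$

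## C Arbitrary rules proof

Let $A$ be a set of trials on which the comparator plays a given action. We no longer require the terms representing $A$ to lie inside $A$. Instead we make each term at most twice as large as $A$. This suffices for (2) once the trials are grouped according to the probability of playing the action.

### C.1 An online decomposition

Merge contexts that have the same pattern on all of $\mathcal B$, so that $|\mathcal X|\le(N+1)^d$. A basis element *separates* two contexts if it contains exactly one of them. Put
$$D:=\lceil T^{1/L}\rceil,\qquad\Lambda:=\lceil1+\ln N\rceil,\qquad J:=\Lambda D,\qquad\epsilon:=\frac1{4MJ}.$$

We use a tree of depth $L$ in which each internal node has one child for every $B\in\mathcal B$. Some of the trials are fed to the root as they arrive. A node assigns each trial it receives to a *block* and may forward it to several children.

At depth $L$, every trial forms its own block. A node at depth $\ell<L$ acts as follows, using reweighting in the manner of Chazelle and Welzl (1989).

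1. It divides its trials into consecutive *epochs* of length $h:=D^{L-\ell-1}$. At the start of an epoch it gives $B$ the weight $\omega_B:=\exp(n_B/h)$, where $n_B$ counts the trials forwarded so far to child $B$.
2. It then selects a *pool* of basis elements. Any two contexts separated by more than an $\epsilon$ fraction of the weight must be separated by the pool.
3. Two trials lie in the same *cell* if they have the same epoch, the same pattern on that epoch's pool, and the same block at the parent (if there is one).
4. Block $0$ of a cell is its first trial, which is not forwarded. For $i\ge1$, block $i$ consists of its trials numbered $2^{i-1}+1,\dots,2^i$. The *reference set* of block $i$ is the first $2^{i-1}$ trials of the cell.
5. A trial $t$ is forwarded to child $B$ if $B$ separates $x_t$ from at least a $1/(2M)$ fraction of its block's reference set.

In step 2, some basis element always separates an $\epsilon$ fraction of the outstanding pairs. So greedy selection gives a pool of size at most $P:=1+2\epsilon^{-1}\ln|\mathcal X|$. Note also that every block of a child lies within one block of its parent.

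**Lemma C.1.** *A node at depth $\ell$ receives at most $\Lambda D^{L-\ell}$ trials. The number of blocks it creates is at most*
$$Q:=LJ(LP+1)^d(\log_2T+2)^L\in\tilde O\big(M^dT^{(d+1)/L}\big).$$

*Proof.* The first claim holds at the root. Suppose it holds at an internal node, which then has at most $J$ epochs.

A trial is separated from each member of its reference set by at most an $\epsilon$ fraction of the weight. By Markov's inequality, the children that receive it carry at most a fraction $2M\epsilon=1/(2J)$ of the weight.

If child $B$ receives $y_B\le h$ trials in an epoch, then $\omega_B$ is multiplied by $e^{y_B/h}\le1+2y_B/h$. The total weight therefore grows by a factor of at most $1+1/J$ per epoch, and never exceeds $eN$. Hence $n_B\le h\Lambda$, which is the first claim for the children.

At depth $L$ there are thus at most $\Lambda\le Q$ blocks. At an internal node, the block of a trial is determined by three pieces of data, collected along the path from the root:

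- Its epochs. These never decrease with time, so they take at most $LJ$ joint values.
- Its pattern on the pools of those epochs, which takes at most $(LP+1)^d$ values.
- Its block indices, which take at most $(\log_2T+2)^L$ joint values.

Multiplying gives $Q$. ∎

**Lemma C.2.** *Fix at most $M$ distinct basis elements $B_j$ and a set $\Sigma$ of patterns on them. Among the trials fed to the root, let $A$ be those whose pattern is in $\Sigma$. Then the indicator of $A$ is a sum, with signs $\pm1$, of the indicators of at most $W:=(M+1)^LQ$ blocks, each of size at most $2|A|$.*

*Proof.* Use only the nodes reached through the chosen $B_j$, of which there are at most $(M+1)^L$. Write $\sigma_t$ for the pattern of $x_t$. Working downwards, we give each block $b$ a coefficient $u_b$ and a function $g_b$ on patterns. For blocks at the root, $g_b$ is the indicator of $\Sigma$.

If $b$ has no reference set, it consists of one trial $t$, and we put $u_b:=g_b(\sigma_t)$.

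Otherwise, call a pattern *dominant* if more than half of the reference set has it. Let $u_b$ be the value of $g_b$ at the dominant pattern, or zero if there is none.

A nondominant pattern $\sigma$ differs from at least half of the reference set. So on some coordinate $j(\sigma)$ it differs from at least a $1/(2M)$ fraction of that set. Every trial in $b$ with pattern $\sigma$ is then forwarded to child $B_{j(\sigma)}$. For each block $b'\subseteq b$ of child $B_j$, define
$$g_{b'}(\sigma):=(g_b(\sigma)-u_b)\,[\![\sigma\text{ is nondominant and }j(\sigma)=j]\!].$$

For every $t\in b$ we now have
$$g_b(\sigma_t)=u_b+\sum_{b'\ni t}g_{b'}(\sigma_t),$$
where $b'$ ranges over the blocks of the children. Unrolling this identity gives $[\![t\in A]\!]=\sum_bu_b[\![t\in b]\!]$. By induction, the range of each $g_b$ lies in $\{0,1\}$ or in $\{0,-1\}$. So $u_b\in\{-1,0,1\}$.

Finally, suppose $u_b\ne0$. Among $b$ and the blocks containing it at ancestor nodes, let $b_0$ be the highest with a nonzero coefficient. Then $g_{b_0}$ vanishes outside $\Sigma$. Either $b_0$ is a single trial of $A$, or more than half of its reference set lies in $A$. A block is no larger than its reference set, so in both cases $|b|\le|b_0|\le2|A|$. ∎

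### C.2 The learner

Let $H:=\lceil\log_2(KT)\rceil+1$, and let $I_k:=[2^{-k},2^{1-k}]$ for $k\in[H]$. We keep one tree for every pair $(a,k)\in[K]\times[H]$.

On trial $t$, each action $a$ receives a *label* $k$ with $s_{t,a}\in I_k$, and the trial is fed to tree $(a,k)$. For each tree and node we reserve $Q$ experts, one for each block in order of creation. The expert recommends $a$ if the current trial joins its block, and otherwise abstains.

We use the parameters
$$\kappa:=4W,\qquad U:=(M+1)^dHW,$$
and $\eta$ as in (1), assuming as there that it is admissible. Then $\gamma/3\ge1/(KT)$, so the intervals $I_k$ cover $[\gamma/3,1]$.

The advice now depends on the labels. We resolve this circularity by randomizing between adjacent labels, as in calibration (Foster, 1999). By simulating the trees, compute the value $q_{a,k}$ that $q_{t,a}$ would take under label $k$. Replace step 2 of Algorithm 1 by
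$$p_{t,a}:=\min\{p\in[\gamma/3,1] : q_{a,k}\le p\text{ for some }k\text{ with }p\in I_k\},$$
where $\min\emptyset:=\infty$. Perform step 3 unchanged, and then choose the labels as follows.

- If $s_{t,a}<p_{t,a}$, use any $k$ with $s_{t,a}\in I_k$. By minimality, $q_{a,k}>s_{t,a}$. Here $\lambda_t=2$ and $s_{t,a}=\theta$, so $z_{t,a}\le0$.
- If $s_{t,a}=p_{t,a}=\gamma/3$, use the $k$ that witnesses the minimum. Here $q_{a,k}\le s_{t,a}$ and $z_{t,a}\ge0$.
- If $s_{t,a}=p_{t,a}>\gamma/3$, the witnessing label has $q_{a,k}\le s_{t,a}$. The interval $I_{k'}$ containing the points just below $s_{t,a}$ also contains $s_{t,a}$, and minimality gives $q_{a,k'}\ge s_{t,a}$. Randomize between $k$ and $k'$ so that the mean of $q_{t,a}$ is $s_{t,a}$.

The vector $z_t$ does not depend on the current labels. So (4) is nonpositive after averaging over them. The rest of the proof of Lemma A.1 is unchanged.

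*Proof of Theorem 5.1.* In tree $(a,k)$, apply Lemma C.2 to the set $A_{a,k}$ of its trials on which $\pi$ plays $a$. Together these decompositions give a random vector $u$ with $\pi(u)=\pi$. The policy uses at most $(M+1)^d$ actions, so $\|u\|_1\le U$.

Within tree $(a,k)$,
$$\sum_b|u_b|\sum_{t\in b}\frac1{s_{t,a}}\le W\cdot2|A_{a,k}|\cdot2^k\le4W\sum_{t\in A_{a,k}}\frac1{s_{t,a}}.$$
Summing over the trees gives (2). Lemma A.1 holds pathwise, so it applies to this random $u$, and (1) follows.

We have $E\le KH(N+1)^LQ$ and $W\in\tilde O(M^{L+d}T^{(d+1)/L})$, which gives the stated regret. A trial visits at most $KH(N+1)^L$ nodes, and the work at each is polynomial in $N^d$ and $T$. ∎

## D Lower bound proofs

*Proof of Proposition 5.2.* We adapt the reduction from refutation to learning used by Daniely and Shalev-Shwartz (2016).

Let the contexts be the clauses on $d$ distinct variables out of $n$. For each literal, the basis contains the set of clauses in which it occurs. Every context lies in exactly $d$ sets, so the dimension is at most $d$. Choose $c$ with $\max\{1,\beta/\alpha\}<c<d/2$, and put $M:=n$ and $T:=\lceil n^c\rceil$. The assumed regret is then $o(T)$.

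Given a formula with $T$ clauses, toss a fair coin for each trial $t$. On heads, present clause $t$ with reward $+1$. On tails, present a fresh random clause with reward $-1$.

If the formula is satisfiable, consider the union of the $n$ sets belonging to the true literals. It contains every clause of the formula, and contains a fresh clause with probability $1-2^{-d}$. Its expected reward is $2^{-d-1}T$, so the learner's is at least $(2^{-d-1}-o(1))T$.

If the formula is random, the rewards are independent fair signs that are also independent of the contexts. The learner's cumulative reward is then a martingale, and is $o(T)$ with probability $1-o(1)$.

Run the learner a sufficiently large constant number of times with fresh randomness. Accept if its average reward exceeds $2^{-d-2}T$. Hoeffding's inequality handles satisfiable formulas, and a union bound over the runs handles random ones. This contradicts Hypothesis R. ∎

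*Proof of Proposition 5.4.* Let $\phi_i(x)\in[0,1]$ be the probability that expert $i$ assigns to action $1$, and let $\mu_i$ be its mean over the plane. Call the expert *large* if $\mu_i\ge n^{-1/2}$.

Two distinct random points on a random line form a uniform pair of distinct points. So the average of $\phi_i$ over a random line has mean $\mu_i$ and variance at most $\mu_i/n$. For a large expert, Chebyshev's inequality shows that this average is below $0.9\mu_i$ with probability at most $100/\sqrt n$.

Draw $m:=20c+10$ independent lines. The probability that at least $m/10$ of them have such a low average is at most
$$2^m(100/\sqrt n)^{m/10}\in O(n^{-c-1/2}).$$
By a union bound, there is a choice of lines on which every large expert has mean line average at least $0.81\mu_i$.

Assign action $2$ to these lines and action $1$ to the whole plane. The averaging policy plays action $1$ with probability at most $1/2$ on the lines, and with probability $1$ elsewhere. If $u\ge0$ represents this policy, then
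$$0.81\sum_{i\text{ large}}u_i\mu_i\le\frac12,\qquad\sum_iu_i\mu_i\ge1-\frac mn.$$
For large $n$, the remaining experts contribute at least $1/3$ to the second sum. Each of them has $\mu_i<n^{-1/2}$, so $\|u\|_1\ge\sqrt n/3$. ∎

## E Overlapping balls in graphs

We use the standard fact that contracting Voronoi cells produces a minor. See Bousquet et al. (2021) for related minor arguments about balls.

**Lemma E.1.** *A union of $m$ balls is a disjoint union of at most $m$ sets, each of which is a ball with at most $\Delta$ balls removed.*

*Proof.* Let $B_i$ have center $c_i$ and radius $\rho_i$, and put $f_i(x):=\operatorname{dist}(x,c_i)-\rho_i$. Say that $i$ *beats* $j$ at $x$ if $(f_i(x),i)$ precedes $(f_j(x),j)$ lexicographically. The triangle inequality gives:

$(*)$ If $i$ beats $j$ at $x$, then it does so along every shortest path from $x$ to $c_i$.

Let $V_i$ be the set of vertices at which $i$ beats all other indices. If $V_i$ is empty, then $B_i$ is covered by the other balls, and we discard it. By $(*)$, each remaining $V_i$ is connected and contains $c_i$. Contracting these sets gives a minor, so some $V_i$ is adjacent to at most $\Delta$ others. Call their indices the neighbors of $i$.

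We claim that any $x\in B_i$ lying in another ball lies in the ball of a neighbor.

- Suppose $x\notin V_i$. On a shortest path from $c_i$ to $x$, the first vertex outside $V_i$ lies in $V_j$ for a neighbor $j$. By $(*)$, $i$ cannot beat $j$ at $x$. Hence $f_j(x)\le f_i(x)\le0$.
- Suppose $x\in V_i$. Let $j$ be in second place at $x$, so that $x\in B_j$. By $(*)$, a shortest path from $x$ to $c_j$ stays in $V_i\cup V_j$. It starts in $V_i$ and ends in $V_j$, so $j$ is a neighbor.

The part of the union covered only by $B_i$ is therefore $B_i$ with the balls of its neighbors removed. Take this as one piece, delete $B_i$, and use induction. ∎

*Proof of Theorem 5.5.* Create an expert for each action and each set of the form in Lemma E.1. There are $O(KN^{\Delta+1})$ of them. Apply the lemma separately to the balls of each action. This represents the comparator by a $1$-valid $u$ with $\|u\|_1\le M$, and (1) gives the bound. ∎
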